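# DECISION BOUNDARY FEATURES UNDER A CHANGE OF PRIOR PROBABILITIES

Claude

*Autonomous unpublished manuscript*

**< Abstract >**

Decision boundary features are defined for one fixed choice of prior probabilities. In this paper, we ask how they change when the priors change. We consider two classes with positive continuous densities on the whole space, whose log-likelihood ratio is not constant on any open set, and priors at which each class is sometimes chosen. First it is shown that the smallest feature subspace which preserves the Bayes decision cannot rotate with the priors: it is contained in the subspaces of all nearby priors, and one feature vector is common to all priors. These two conditions are the only restrictions. Next it is shown that, for real-analytic densities, the part of the boundary inside any given ball supplies every feature needed at any prior, for all but finitely many of the priors whose boundary meets the ball. If the log-likelihood ratio is a polynomial, of any degree, at most one prior lowers the intrinsic discriminant dimension. Finally, for a polynomial of degree $m$ and a positive log-concave weight, a weighted sum of the decision boundary feature matrices of $m$ well-spread priors, chosen outside a finite set, dominates the normalized gradient outer product matrix. The constant does not depend on the dimension, and $m-1$ priors are not enough.

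## I. INTRODUCTION

Lee and Landgrebe [1] defined the intrinsic discriminant dimension as the least number of linear features which preserve every decision of a classifier. They obtained these features from the normal vectors to the decision boundary. The boundary, however, depends on the prior probabilities, and the priors at the time of use are seldom those of the training data. It is therefore natural to ask whether the features extracted at one prior are the features needed at another.

Since the boundary moves continuously with the priors, one might expect the feature subspace to turn continuously as well. In this paper, we show that this is impossible for positive continuous densities on the whole space. We determine exactly which families of subspaces occur, for continuous and for analytic densities. We then count the priors that must be examined to find all the features. For a polynomial log-likelihood ratio of degree $m$, two priors suffice if the complete boundaries are used. If only effective boundaries are used, or if small eigenvalues are to be discarded, the number needed in the worst case is exactly $m$.

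## II. BACKGROUND AND PREVIOUS WORKS

The decision boundary feature matrix was introduced in [1] and applied to non-parametric classifiers in [2]. Its range is the smallest subspace which preserves the decisions. In practice it is computed from the effective decision boundary, the part of the boundary near the data. However, the theorems in [1] concern a single threshold and do not compare different thresholds.

Cook and Yin [3] distinguished the central discriminant subspace, which determines the Bayes decision, from the central subspace, which determines the posterior probabilities. Zhang and Liu [4] related this distinction to the decision boundary method. The first subspace lies in the second, and the inclusion can be proper [3,5]. However, we know of no result which says for how many priors it can be proper, or how the subspaces of different priors are related.

Shin, Wu, Zhang and Liu [6] estimated the central subspace by pooling the normal vectors of support vector machines trained with a range of class weights. The idea of pooling over priors is thus not new. Our concern is how many priors are necessary and sufficient.

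Zahm et al. [7] bounded the information lost in a projection by the discarded eigenvalues of a gradient outer product matrix, and extensions are given in [8]. However, this matrix is an integral over the whole space. To apply such bounds to decision boundary features, one needs an inequality which recovers it from finitely many boundaries.

Some special cases of our question are classical. Disjoint hyperplanes are parallel, and the nonempty sublevel sets of a closed convex function all have the same lineality space [9]. For polynomials, the closest result we know is that of Stein [10]: a non-composite polynomial of degree $m$ in two variables has at most $m-1$ reducible level curves. The bound in Theorem 3 below concerns real decision regions and does not grow with the degree.

## III. DECISION RULE AND THRESHOLD

### A. Bayes' Decision Rule

Let the classes $\omega_1,\omega_2$ have positive continuous densities $p_1,p_2$ on the Euclidean space $E^N$, and let

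$$h(X)=\ln\frac{p_2(X)}{p_1(X)},\qquad t=\ln\frac{P(\omega_1)}{P(\omega_2)}.$$

Bayes' rule chooses $\omega_1$ when $h(X)<t$ and $\omega_2$ when $h(X)>t$. A change of priors changes only the threshold $t$. We assume throughout that $h$ is not constant on any nonempty open set. Each class is chosen somewhere exactly when $t$ lies in the open interval

$$J=(\inf h,\ \sup h).$$

We write $\partial_v h$ for the derivative of $h$ along a vector $v$.

### B. Construction of Class Densities

Any continuous $h$ which takes both signs is a log-likelihood ratio. To see this, move the center of a narrow Gaussian density $\rho$ from a point where $h<0$ to a point where $h>0$. At some position $\int\rho\tanh(h/2)=0$, and then

$$p_1=\rho\,(1-\tanh(h/2)),\qquad p_2=\rho\,(1+\tanh(h/2)) \tag{1}$$

are densities with $\ln(p_2/p_1)=h$. They are smooth or analytic whenever $h$ is.

## IV. DEFINITIONS

### A. Redundancy at a Threshold

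The first definition is that of [1], with ties ignored and the threshold made explicit.

**Definition 1.** A vector $v$ is **redundant at $t$** if no line parallel to $v$ contains both a point with $h<t$ and a point with $h>t$. The set of these vectors, including $0$, is denoted by $V_t$.

Let $D_t$ be the interior of $\{h\le t\}$. These sets increase with $t$.

**Lemma 1.** $V_t$ is a subspace. If $V[s,t]$ is the sum of all $V_r$ with $s\le r\le t$, then

$$D_s+V[s,t]\subset D_t. \tag{2}$$

***Proof.*** Let $v\in V_t$. The set $\{h<t\}$ is dense in $D_t$, so $h\le t$ on every translate $D_t+\lambda v$. The translate is open and therefore lies in $D_t$. Conversely, if $D_t$ is invariant along $v$, then $v\in V_t$, because $\{h<t\}\subset D_t\subset\{h\le t\}$. Thus $V_t$ consists of the directions along which $D_t$ is invariant, and these form a subspace.

A vector of $V[s,t]$ is a finite sum of vectors $v_i\in V_{r_i}$ with $s\le r_1<\dots<r_n\le t$. If they are added in this order to a point of $D_s$, the $i$-th result lies in $D_{r_i}$. ∎

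### B. Exceptional Thresholds

**Definition 2.** The **discriminant subspace at $t$** is $W_t=V_t^\perp$. The **central subspace** is $W_*=V_*^\perp$, where $V_*$ is the set of directions along which $h$ is constant. A threshold $t\in J$ is **exceptional** if $W_t\ne W_*$.

Projection onto a subspace $W$ preserves the decisions at $t$, apart from ties, exactly when $W\supset W_t$. Hence $\dim W_t$ is the intrinsic discriminant dimension. If $h$ takes two values on a line, the direction of the line is not redundant at any threshold between them. Therefore $V_*=\bigcap_{t\in J}V_t$, and $W_*$ is the smallest subspace which serves all priors.

### C. Effective Boundaries and Feature Matrices

Here $h$ is assumed to be smooth. Let $S_t$ be the set of points where $h=t$ and $\nabla h\neq0$, and let $\mathbf n=\nabla h/|\nabla h|$.

**Definition 3.** For an open region $B$, the **effective subspace** $W_t(B)$ is the span of the normal vectors $\mathbf n(X)$ with $X\in S_t\cap B$.

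A line which is not tangent to $S_t$ crosses it. Hence $W_t(B)\subset W_t\subset W_*$.

**Definition 4.** For a positive density $p$, the **decision boundary feature matrix** at $t$ is

$$\Sigma(t)=\frac1{K(t)}\int_{S_t}\mathbf n\mathbf n^{\mathsf T}p\,dS,\qquad K(t)=\int_{S_t}p\,dS,$$

provided $0<K(t)<\infty$. The **pooled matrix** of the thresholds $t_1,\dots,t_m$ is

$$\Sigma_{\rm pool}=\sum_{i=1}^m K(t_i)^2\,\Sigma(t_i).$$

Restricting the integrals to an effective region $B$ gives the effective decision boundary feature matrix of [1], whose range is $W_t(B)$.

## V. DEPENDENCE OF THE FEATURES ON THE THRESHOLD

### A. Continuous Densities

**Theorem 1.** The discriminant subspaces have the following properties.

(i) Every $t\in J$ has a neighborhood in which $W_r\supset W_t$.

(ii) Some nonzero vector belongs to $W_t$ for all $t\in J$.

Conversely, let $J$ be any open interval containing $0$. Every family $\{W_t\}_{t\in J}$ with properties (i) and (ii) arises from a pair of positive $C^\infty$ densities.

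***Proof.*** The subspaces $V[t-\varepsilon,t+\varepsilon]$ shrink as $\varepsilon$ decreases, so they equal a fixed subspace $U$ for all small $\varepsilon$. If $h(X)<t$, then $X\in D_{t-\varepsilon}$ for small $\varepsilon$, and (2) gives $h\le t+\varepsilon$ on $X+U$. Hence $h\le t$ on $X+U$. This shows that $U\subset V_t$, which proves (i).

The sum of all the $V_r$ equals $V[s,t]$ for some $s\le t$ in $J$. Since $D_s$ is nonempty and $D_t\ne E^N$, (2) shows that this sum is a proper subspace. This proves (ii).

For the converse we may take $J$ to be the real line, and afterwards compose $h$ with an increasing analytic diffeomorphism onto the given interval. By (ii), there are orthonormal coordinates $X=(y,z)$, with $y$ scalar, such that every $V_t=W_t^\perp$ lies in the $z$-space. By (i), each $V_t$ equals $V[s,r]$ for some rational $s<t<r$. So the family takes only countably many values $V^{(1)},V^{(2)},\dots$. Also by (i), the sets

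$$O_j=\{t: V_t\subset V^{(j)}\}$$

are open. Choose smooth functions $a_j\ge0$ which are positive exactly on $O_j$. Let $P_j$ be the projection of the $z$-space onto the orthogonal complement of $V^{(j)}$, and put

$$F(t,z)=b(t)+\sum_j a_j(t)\exp(-z^{\mathsf T}P_jz). \tag{3}$$

Scale the $a_j$ so that the series and all its derivatives converge absolutely and locally uniformly. Choose a smooth $b$ with $b'\ge1+\sum_j|a_j'|$. Then $\partial F/\partial t\ge1$, so the equation $y=F(h,z)$ defines a smooth function $h(y,z)$ with nonzero gradient. Its decision region $\{h<t\}$ is $\{y<F(t,z)\}$.

Fix $t$. Since $F(t,\cdot)$ is bounded, no direction with a nonzero $y$-component is redundant. If $v$ lies in the prescribed $V_t$, every nonzero term of (3) is constant along $v$, so $v$ is redundant. If $v$ is any other vector of the $z$-space, the term with $V^{(j)}=V_t$ gives $F(t,v)<F(t,0)$, so $v$ is not redundant. The densities are now given by (1). ∎

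By (i), the discriminant subspace is constant on any interval on which its dimension is constant. In other words, the features can change only where their number changes. By (ii), if one feature suffices at each of two priors, it is the same feature.

### B. Analytic Densities

Gaussian mixtures and Parzen estimates with Gaussian kernels are real-analytic on the whole space. For such densities, a small piece of a single boundary generally gives all the features.

**Theorem 2.** Let $h$ be real-analytic on $E^N$, and let $B$ be a finite union of open balls or ellipsoids. Then

$$W_t(B)=W_*\quad\text{for all but finitely many } t\in h(B).$$

In particular, the exceptional thresholds have no accumulation point in $J$.

Conversely, suppose a family of subspaces of a fixed subspace $W$, indexed by an open interval $J\ni0$, has property (ii) and equals $W$ outside a set with no accumulation point in $J$. Then it arises from a pair of positive real-analytic densities.

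***Proof.*** Let $d=\dim W_*$. Consider the $d$-tuples of points of $B$ which have a common value of $h$ and linearly independent gradients. They form a bounded semianalytic set, and such a set has finitely many connected components [11]. The common values are exactly the $t$ with $W_t(B)=W_*$. These $t$ therefore form a finite union of points and intervals, as does $h(B)$. If the first assertion fails, there is thus an open interval $I\subset h(B)$ on which $W_r(B)\ne W_*$.

For each $r\in I$, choose a nonzero $v_r\in W_*$ orthogonal to $W_r(B)$. The open set $B\cap h^{-1}(I)$ contains a point where $\nabla h\neq0$. After shrinking $I$, we obtain an open set $Q\subset B$ diffeomorphic to the product of $I$ and a ball, with $h$ as its first coordinate.

By Sard's theorem, the regular values of $h$ on $E^N$ are dense in $I$. For such a value $r$, let $C_r$ be the connected component of $\{h=r\}$ which contains the slice $Q\cap\{h=r\}$. It is a connected analytic hypersurface and a closed subset of $E^N$. The function $\partial_{v_r}h$ vanishes on the slice, and hence on all of $C_r$. Thus $v_r$ is everywhere tangent to $C_r$, and $C_r$ is invariant along $v_r$.

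We now use the Jordan–Brouwer theorem: a connected smooth hypersurface which is closed in $E^N$, compact or not, has exactly two complementary components and is the boundary of each (see [12]). Let $\Omega_r$ be the component for $C_r$ which contains $Q\cap\{h<r\}$. The other contains $Q\cap\{h>r\}$, so

$$\Omega_r\cap Q=Q\cap\{h<r\}. \tag{4}$$

The set $\Omega_r$ is invariant along $v_r$, since a line in that direction either lies in $C_r$ or misses it.

These sets are nested. Let $r<r'$ be regular values in $I$. The connected set $C_{r'}$ misses $C_r$ and, by (4), has points outside $\Omega_r$. So it misses $\Omega_r$. The connected set $\Omega_r$ meets $\Omega_{r'}$ and is therefore contained in it.

For each open subinterval of $I$, take the span of the $v_r$ over its regular values. Choose a subinterval $I'$ for which this span $U$ has the least dimension. Then $0\neq U\subset W_*$, and every open subinterval of $I'$ gives the same span.

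Let $X,X'\in Q$ satisfy $h(X)\in I'$ and $X'-X\in U$. For small $\varepsilon$ there are regular values $r_1<\dots<r_n$ in $(h(X),h(X)+\varepsilon)$ whose vectors $v_{r_i}$ span $U$. Starting from $X\in\Omega_{r_1}$ and moving along these vectors in order, we find that $X'\in\Omega_{r_n}$. By (4), $h(X')<h(X)+\varepsilon$. Hence $h(X')\le h(X)$.

Taking $X'=X\pm\lambda u$ shows that, for every $u\in U$, $\partial_uh$ vanishes on the open set $Q\cap h^{-1}(I')$. By analyticity it vanishes everywhere. So $U\subset V_*$, which contradicts $0\ne U\subset W_*$.

This proves the first assertion. The second follows because every compact subinterval of $J$ lies in $h(B)$ for a large ball $B$.

For the converse we use (3) again. Property (i) holds automatically, and the complement of each $O_j$ is now closed and discrete. By the Weierstrass product theorem, $a_j$ can be taken to be a small multiple of the square of a real entire function. The series can then be made to converge locally uniformly for complex $(t,z)$. Every continuous function on the line has a real entire majorant, so $b$ can also be entire. Then $F$ is analytic, and so is $h$. ∎

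The conclusion of Theorem 2 is local, but it fails if $h$ is analytic only near $B$. This is shown in Example 1.

### C. Polynomial Decision Boundaries

**Theorem 3.** If $h$ is a polynomial, there is at most one exceptional threshold. If its degree is at most two, as for two Gaussian classes, there is none.

***Proof.*** A polynomial which is bounded on a line is constant on it. So if $h$ is bounded on each line in direction $w$ through a nonempty open set, then $\partial_wh$ vanishes on that set, and $w\in V_*$.

Suppose $s<t$ are both exceptional. Choose $u\in V_s$ and $v\in V_t$, neither in $V_*$.

If $v\in V_s$, then $s\le h\le t$ on every line in direction $v$ through the nonempty open set $\{s<h<t\}$. This gives $v\in V_*$, a contradiction.

If $v\notin V_s$, there are a number $\lambda$ and a nonempty open set of points $X$ with $h(X)>s$ and $h(X+\lambda v)<s$. On the line through such an $X$ in direction $u$ we have $h\ge s$, since $u\in V_s$. Every point of this line has the form

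$$(X+\lambda v)+\kappa u-\lambda v\ \in\ D_s+V_s+V_t,$$

so (2) gives $h\le t$ there. Hence $u\in V_*$, again a contradiction.

Finally, let the degree be at most two, and let $v\in V_t$ with $t\in J$. Then

$$h(X+\lambda v)-t=a\lambda^2+\lambda\,\partial_vh(X)+h(X)-t,$$

where $a$ does not depend on $X$, and this function of $\lambda$ never changes sign. If $a\ne0$, then $a(h-t)\ge0$ everywhere, contrary to $t\in J$. So $a=0$, and then $\partial_vh\equiv0$. ∎

Thus, of any two thresholds in $J$, at least one has the full central subspace. Example 2 shows that the exception occurs already in degree three.

### D. Number of Effective Boundaries Needed

**Theorem 4.** Let $B$ be open and convex, and let $t_1<\dots<t_n$ lie in the interior of $h(B)$. Then $W_{t_1}(B)+\dots+W_{t_n}(B)=W_*$ in each of the following cases.

(a) $h$ is a polynomial of degree $m$, and $n\ge m$.

(b) The classes are mixtures of $G$ Gaussian components in total, all with the same covariance matrix, and $n\ge G(G-1)/2$.

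(c) The classes are mixtures of $G$ nonsingular Gaussian components in total, and $n>2G(G-1)$.

For the mixtures in (b) and (c), there are only finitely many exceptional thresholds.

***Proof.*** Suppose $v\notin V_*$ is orthogonal to every $W_{t_i}(B)$. By analyticity, we can choose $X,X'\in B$ with $h(X)<t_1$, $h(X')>t_n$ and $\partial_vh(X)\neq0$. On the segment joining them, $h$ takes each value $t_i$, and $\partial_vh$ vanishes where it does. So $\partial_vh$ has at least $n$ zeros on a line on which it is not identically zero. In case (a) this is impossible, since its degree is at most $m-1$.

For mixtures, write $p_1=\sum\alpha_jg_j$ and $p_2=\sum\beta_jg_j$. Then

$$p_1p_2\,\partial_vh=\sum_{i<j}(\alpha_i\beta_j-\alpha_j\beta_i)\,g_ig_j\,\partial_v\ln\frac{g_j}{g_i}. \tag{5}$$

There are $M=G(G-1)/2$ terms. In case (b), the last factor of each is constant. On the line, (5) is then a positive function times a real exponential sum with at most $M$ terms. It has at most $M-1$ zeros, which proves (b).

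In case (c), each term on the line is an affine function times a Gaussian. We use the fact that a nontrivial linear combination of $k$ univariate Gaussians with distinct variances has at most $2(k-1)$ zeros [13].

Add to (5) a small multiple of one more Gaussian. Choose its sign so that, among the $n$ zeros, at least half of those without a sign change split into two sign changes. There are now at least $n$ sign changes, and they persist under sufficiently close pointwise approximation. Approximate each term of (5) by a combination of two translated Gaussians, using a difference quotient, and perturb the variances to make them distinct. With $k=2M+1$ we obtain $n\le4M$, which proves (c).

Lastly, the exceptional set is defined by a first-order formula in the real field with exponentiation. Every such subset of the line is a finite union of points and intervals [14], and Theorem 2 excludes intervals. ∎

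### E. Eigenvalues of the Pooled Matrix

The preceding theorems concern zero eigenvalues. In practice small eigenvalues are discarded too, so a quantitative statement is needed.

**Theorem 5.** Let $p$ be a positive log-concave density on $E^N$, and let $h$ be a polynomial of degree at most $m$ with standard deviation $\sigma>0$ under $p$. Suppose $t_1<\dots<t_m$ divide the line into $m+1$ intervals, each containing $h(X)$ with probability at least $\delta$. Suppose also that no $h-t_i$ has a repeated factor. Then, for every vector $v$,

$$v^{\mathsf T}\Sigma_{\rm pool}\,v\ \ge\ \delta^{Cm^2}\,\frac{\mathrm E_p(\partial_vh)^2}{\sigma^2}, \tag{6}$$

where $C$ is an absolute constant.

The condition on repeated factors excludes only finitely many thresholds, since each of them is a critical value of the complex polynomial $h$. Example 4 shows that $m-1$ thresholds do not give (6) with any positive constant depending only on $m$ and $\delta$.

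***Proof.*** We reduce the problem to a segment by localization, a method used for polynomial inequalities in [15,18]. The following known results are needed.

* *Carbery–Wright inequality* [15]. A nonzero polynomial $q$ of degree at most $m$ satisfies $P(|q|\le\eta\|q\|_2)\le C_0m\,\eta^{1/m}$ under any log-concave density. Here $C_0\ge1$ is absolute.
* *Localization lemma* [16,17]. If two lower semicontinuous integrable functions on $E^N$ have positive integrals, then both have positive integrals along some segment with a weight $\ell^{N-1}$, where $\ell\ge0$ is affine.
* *Remez and Markov inequalities* [19]. If a polynomial of degree at most $m$ is bounded in absolute value by $R$ on a subset of $[0,1]$ of measure $\lambda$, then its derivative is bounded by $2m^2(4/\lambda)^mR$ on $[0,1]$.

*Step 1: Normalization.* We may assume that $\mathrm E h=0$, $\sigma=1$, $|v|=1$ and $\partial_vh\not\equiv0$. Put

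$$q=\frac{\partial_vh}{\|\partial_vh\|_2},\qquad \eta=\Big(\frac{\delta}{4C_0m}\Big)^m,\qquad R=\frac2{\sqrt\delta}.$$

The events $|q|\le\eta$ and $|h|\ge R$ each have probability at most $\delta/4$. So does the event $|h-t_i|\le\eta$, because $\|h-t_i\|_2\ge1$. Hence consecutive thresholds are at least $\eta$ apart.

For all small $w>0$, the disjoint open sets

$$A_-=\{h<t_1-w,\ |h|<R,\ |q|>\eta\},\qquad A_+=\{h>t_m+w\}$$

each have probability greater than $\delta/3$. Define

$$F_w=\frac{|q|}{2w}\sum_{i=1}^m\mathbf 1\{|h-t_i|\le w\},\qquad \Lambda=2m^2\Big(\frac{512}{\delta^2}\Big)^mR,\qquad \theta=\frac{\delta}{32}\Big(\frac\eta\Lambda\Big)^m.$$

*Step 2: One dimension.* Let $\nu$ be a probability measure with a log-concave density on a segment, and suppose $\nu(A_\pm)>\delta/4$. We claim that $\int F_w\,d\nu\ge\theta$.

Parametrize the segment so that the quantiles of orders $\delta/16$ and $1-\delta/16$ are $0$ and $1$. Let $f$ and $\Psi$ be the density and distribution function of $\nu$. The function $f\circ\Psi^{-1}$ is concave, since its derivative $(\ln f)'\circ\Psi^{-1}$ is nonincreasing. Hence $f\ge(\delta/16)\sup f$ on $[0,1]$. As $1/2\le\nu[0,1]\le1$, this gives

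$$\delta/32\le f\le16/\delta\quad\text{on }[0,1].$$

Both sets $A_\pm\cap[0,1]$ have $\nu$-measure greater than $\delta/8$, and so have length at least $\delta^2/128$. Since $|h|<R$ on $A_-$, the Remez and Markov inequalities give $|h'|\le\Lambda$ on $[0,1]$.

For $|u|\le w$, the function $h$ takes each value $t_i+u$ at some point $x_i\in[0,1]$. These $m$ points are at least $\eta/\Lambda$ apart, and $q$ has degree at most $m-1$. Lagrange interpolation, evaluated at a point of $A_-\cap[0,1]$, gives

$$\eta\le(\Lambda/\eta)^{m-1}\sum_i|q(x_i)|.$$

Changing variables from $x$ to $h(x)$, we obtain

$$\int F_w\,d\nu\ \ge\ \frac{\delta}{32\Lambda}\int_0^1F_w|h'|\,dx
\ =\ \frac{\delta}{32\Lambda}\cdot\frac1{2w}\int_{-w}^{w}\sum_i\sum_{\substack{x\in[0,1]\\h(x)=t_i+u}}|q(x)|\,du\ \ge\ \theta.$$

*Step 3: Localization.* Suppose $\mathrm E F_w<\theta\delta/12$. Then the two lower semicontinuous functions

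$$\big(\mathbf 1_{A_\pm}-\delta/4-F_w/\theta\big)\,p$$

have positive integrals. The localization lemma gives a log-concave probability measure $\nu\propto\ell^{N-1}p$ on a segment, with

$$\nu(A_\pm)>\frac\delta4+\frac1\theta\int F_w\,d\nu.$$

The segment is not a single point, because it meets both sets. By Step 2 the right side exceeds $1$, which is impossible. Hence $\mathrm E F_w\ge\theta\delta/12$.

*Step 4: Passage to the boundaries.* Let

$$I_v(t)=\int_{v^\perp}\ \sum_{\lambda:\,h(Y+\lambda v)=t}p(Y+\lambda v)\,dY.$$

Integration along the lines parallel to $v$ gives

$$\|\partial_vh\|_2\,\mathrm E F_w=\sum_i\frac1{2w}\int_{t_i-w}^{t_i+w}I_v(t)\,dt.$$

Since $h-t_i$ has no repeated factor and is not constant along $v$, its restriction to almost every such line is nonconstant and has only simple roots. On these lines the inner sum in $I_v$ is continuous at $t_i$. It is bounded by $m\sup_\lambda p(Y+\lambda v)$, which is integrable because a log-concave density decays exponentially. So $I_v$ is continuous at $t_i$, and letting $w\to0$ gives

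$$\sum_iI_v(t_i)\ge\frac{\theta\delta}{12}\|\partial_vh\|_2.$$

By the area formula, $I_v(t_i)=\int_{S_{t_i}}|v^{\mathsf T}\mathbf n|\,p\,dS$. The same bound on the inner sum, applied along the coordinate axes, shows that $K(t_i)$ is finite. The Cauchy–Schwarz inequality gives $I_v(t_i)^2\le K(t_i)^2\,v^{\mathsf T}\Sigma(t_i)v$. Therefore

$$v^{\mathsf T}\Sigma_{\rm pool}v\ge\frac1m\Big(\frac{\theta\delta}{12}\Big)^2\|\partial_vh\|_2^2.$$

Since $\delta\le1/(m+1)$, the constant is at least $\delta^{Cm^2}$. ∎

Combining Theorem 5 with the argument of [7] gives a bound on the error at all priors.

**Corollary 1.** Let $p_1$ be the standard normal density, and let the assumptions of Theorem 5 hold with $p=p_2$. Keep the $k$ leading eigenvectors of $\Sigma_{\rm pool}$, and let $\tau$ be the sum of the discarded eigenvalues. Then, at every prior, the Bayes error increases by at most $\delta^{-Cm^2}\sigma\sqrt\tau$.

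***Proof.*** Write $X=(y,z)$, where $y$ is kept and $z$ is discarded. Let $\hat p_2$ have the same $y$-marginal as $p_2$, with $z$ independent and standard normal. The Bayes error for $(p_1,\hat p_2)$ equals the error attainable from $y$ in the original problem. It differs from the original Bayes error by at most the total variation distance between $p_2$ and $\hat p_2$.

The logarithmic Sobolev inequality [20] states that $\mathrm{KL}(f\|\phi)\le\frac12\int|\nabla\ln(f/\phi)|^2f$ when $\phi$ is standard normal. Applying it to the conditional densities $p_2(z\mid y)$ gives

$$\mathrm{KL}(p_2\|\hat p_2)\le\tfrac12\mathrm E_{p_2}|\nabla_zh|^2.$$

Summing (6) over the discarded eigenvectors bounds this expectation by $\delta^{-Cm^2}\sigma^2\tau$. Pinsker's inequality completes the proof. ∎

**Procedure to Find Features for All Priors (2 Gaussian classes)**

1. Transform the data so that class $\omega_1$ is standard normal.
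2. Let $t_1,t_2$ be the quantiles of orders $1/3$ and $2/3$ of $h$ under class $\omega_2$.
3. Compute $\Sigma_{\rm pool}$ from these two boundaries with $p=p_2$.
4. Keep its leading eigenvectors.

A quadratic which takes both signs has no repeated factor. So Corollary 1 applies with $m=2$ and $\delta=1/3$, and the increase in error is at most an absolute constant times $\sigma\sqrt\tau$.

### F. Multiclass Problem

For several classes, let $h_{ij}=\ln(p_j/p_i)$. The decision region of $\omega_i$ is the set where $P(\omega_i)p_i$ is strictly largest, and the class is *active* if this set is nonempty. A vector is redundant if no line parallel to it meets two decision regions.

**Theorem 6.** Let finitely many classes have distinct, positive, real-analytic densities on $E^N$. For almost every vector of priors, a vector is redundant if and only if $h_{ij}$ is constant along it for all active classes $i,j$.

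***Proof.*** The condition is clearly sufficient. For necessity, let $t_{ij}=\ln(P(\omega_i)/P(\omega_j))$. Exclude the priors for which some $t_{ij}$ is one of the exceptions in Theorem 2 for $h_{ij}$ and a ball with rational center and radius. Exclude also those for which some $(t_{ij},t_{il})$, with $i,j,l$ distinct, is a critical value of the map $(h_{ij},h_{il})$. By Theorem 2 and Sard's theorem, the excluded priors have measure zero.

For the remaining priors, the points where three classes tie form a finite union $T$ of closed submanifolds of codimension two. Thus $E^N\setminus T$ is connected and dense.

Let $v$ be redundant. Fix an active class, and divide the active classes into those whose likelihood ratio to it is constant along $v$ and the rest. Suppose the second group is nonempty. The difference between the maxima of $P(\omega_i)p_i$ over the two groups takes both signs on $E^N\setminus T$, so it vanishes at some point there.

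The decision regions have dense union, so the maximum over the active classes is everywhere the maximum over all classes. At this point, therefore, exactly two classes $i,j$ tie for the maximum, one from each group. In a small rational ball $B$ containing the point, the decision is made by comparing $h_{ij}$ with $t_{ij}$. Hence $v$ is orthogonal to the effective subspace of $h_{ij}$ in $B$. By Theorem 2, $h_{ij}$ is constant along $v$, which contradicts the choice of the groups. ∎

In [1], the multiclass matrix is a weighted sum of the matrices of all pairs of classes. Theorems 2 and 6 show that, for such densities, this sum has the correct range at almost every prior at which all classes are active.

## VI. EXAMPLES AND RESULTS

### A. Examples on the Rank

**Example 1.** On the unit disc centered at $(2,0)$, let $h(y,z)=z/y$, and use (1) with $\rho$ uniform on the disc. Each decision boundary is a chord with normal $(-t,1)$. One feature suffices at each prior, but it rotates with $t$, and two features are needed to serve all priors. Thus Theorems 1 and 2 fail on a bounded support, even for analytic $h$.

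**Example 2.** Let $h(y,z)=y(1+|z|^2)$ with $z\in E^{N-1}$, and use (1) with $\rho$ standard normal. At equal priors the decision depends only on the sign of $y$, so the intrinsic discriminant dimension is $1$. Since $W_*=E^N$, Theorem 3 shows that it is $N$ at every other prior.

**Example 3.** Let $Y=e^y$ and $Z=e^z$, and let $c_1,\dots,c_n$ be distinct positive numbers. With $\phi$ the standard normal density on $E^2$, put

$$p_1\propto(1+Z)(1+Y)^n\phi,\qquad p_2\propto Y\Big[(1+Z)(1+Y)^n+\varepsilon Z\prod_i(Y-c_i)\Big]\phi.$$

For small $\varepsilon>0$ all coefficients are positive, so these are mixtures of $G=2n+4$ Gaussian components with identity covariance. We have

$$h=\text{const}+y+\ln\Big(1+\varepsilon\frac{Z}{1+Z}\prod_i\frac{Y-c_i}{1+Y}\Big),$$

which increases with $y$ when $\varepsilon$ is small. Each line $Y=c_i$ is therefore a complete decision boundary, although $h$ depends on $z$. So $G/2-2$ thresholds can all miss the same feature, and the numbers in Theorem 4(b) and (c) must grow at least linearly with $G$.

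### B. Examples on the Eigenvalues

**Example 4.** Let $p$ be standard normal on $E^2$, let $m\ge2$, and fix $t_1<\dots<t_{m-1}$. Put

$$h=y+\varepsilon z\prod_{j=1}^{m-1}(y-t_j),\qquad\text{so that}\qquad h-t_i=(y-t_i)\Big(1+\varepsilon z\prod_{j\ne i}(y-t_j)\Big).$$

As $\varepsilon\to0$, we have $\sigma\to1$, and the intervals cut out by the thresholds have probabilities bounded away from zero. Also, $\mathrm E(\partial_zh)^2$ is a positive constant times $\varepsilon^2$.

Each boundary consists of a line parallel to the $z$-axis and a curve outside a disc of radius $c\varepsilon^{-1/(m-1)}$ about the origin. Counting roots on lines parallel to the two axes, as in Step 4, shows that $K(t_i)$ stays bounded and that the $(z,z)$ entry of the pooled matrix is at most

$$C'\exp\big(-c'\varepsilon^{-2/(m-1)}\big).$$

This is smaller than every power of $\varepsilon$. Moreover, in any fixed disc, all $m-1$ effective subspaces are orthogonal to the $z$-axis once $\varepsilon$ is small. Hence the number $m$ is sharp in both Theorem 4(a) and Theorem 5.

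**Example 5.** The same effect occurs for two Gaussian classes. Let

$$M_1=\begin{bmatrix}-1\\0\end{bmatrix},\quad \Sigma_1=\begin{bmatrix}1&-\varepsilon\\-\varepsilon&1\end{bmatrix},\qquad M_2=\begin{bmatrix}1\\0\end{bmatrix},\quad \Sigma_2=\begin{bmatrix}1&\varepsilon\\\varepsilon&1\end{bmatrix},$$

with $0<\varepsilon\le0.1$. Then $h=2y(1+\varepsilon z)/(1-\varepsilon^2)$. At equal priors the boundary consists of the lines $y=0$ and $z=-1/\varepsilon$. With either class density as the weight,

$$\Sigma(0)\propto\operatorname{diag}\big(e^{-1/2},\ e^{-1/(2\varepsilon^2)}\big).$$

The rank is $2$, as Theorem 3 requires. However, at $\varepsilon=0.1$ the ratio of the eigenvalues is about $3\times10^{-22}$, so $z$ would be discarded in practice.

Now let $t=2$. For $|y-1|\le\varepsilon/2$ and $1\le|z|\le2$, the difference $h-t$ has the sign of $z$ and magnitude at least $\varepsilon/2$. A rule based on $y$ alone disagrees with Bayes' rule on half the area of this set. Its excess error is therefore at least $c\varepsilon^2$, which exceeds every positive power of the discarded eigenvalue as $\varepsilon\to0$.

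## VII. CONCLUSION

We have studied how decision boundary features depend on the prior probabilities when the densities are positive on the whole space. The subspace of each prior is contained in those of nearby priors, and one feature is common to all priors. For continuous densities whose log-likelihood ratio is not constant on any open set, these are the only restrictions. The exceptional priors are isolated for analytic densities and finite in number for Gaussian mixtures. There is at most one for a polynomial log-likelihood ratio, and none for two Gaussian classes.

The rank and the eigenvalues behave differently. For a polynomial of degree $m$, two complete boundaries determine the central subspace. With a log-concave weight, $m$ suitably spread boundaries are sufficient, and in general necessary, for the eigenvalue bound (6). In particular, for Gaussian classes a second prior should be used before small eigenvalues are discarded, if the priors may change.

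Two matters are not settled here. For mixtures of $G$ components, the number of priors needed is shown only to lie between order $G$ and order $G^2$. Also, all results assume known densities, and the effect of estimating the boundaries from samples has not been analyzed.

## REFERENCES

[1] C. Lee and D. A. Landgrebe, "Feature Extraction Based on Decision Boundaries," IEEE Trans. Pattern Analysis and Machine Intelligence, Vol. 15, No. 4, pp. 388–400, 1993.

[2] C. Lee and D. A. Landgrebe, "Decision Boundary Feature Extraction for Non-Parametric Classification," IEEE Trans. Systems, Man, and Cybernetics, Vol. 23, No. 2, pp. 433–444, 1993.

[3] R. D. Cook and X. Yin, "Dimension Reduction and Visualization in Discriminant Analysis," Australian & New Zealand J. Statistics, Vol. 43, pp. 147–199, 2001.

[4] J. Zhang and Y. Liu, "SVM Decision Boundary Based Discriminative Subspace Induction," Pattern Recognition, Vol. 38, pp. 1746–1758, 2005.

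[5] L. Scrucca, "Dimension Reduction for Model-Based Clustering," Statistics and Computing, Vol. 20, pp. 471–484, 2010.

[6] S. J. Shin, Y. Wu, H. H. Zhang and Y. Liu, "Principal Weighted Support Vector Machines for Sufficient Dimension Reduction in Binary Classification," Biometrika, Vol. 104, pp. 67–81, 2017.

[7] O. Zahm, T. Cui, K. Law, A. Spantini and Y. Marzouk, "Certified Dimension Reduction in Nonlinear Bayesian Inverse Problems," Mathematics of Computation, Vol. 91, pp. 1789–1835, 2022.

[8] M. T. C. Li, Y. Marzouk and O. Zahm, "Principal Feature Detection via Φ-Sobolev Inequalities," arXiv:2305.06172, 2023.

[9] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970, Section 8.

[10] Y. Stein, "The Total Reducibility Order of a Polynomial in Two Variables," Israel J. Mathematics, Vol. 68, pp. 109–122, 1989.

[11] E. Bierstone and P. D. Milman, "Semianalytic and Subanalytic Sets," Publ. Math. IHÉS, Vol. 67, pp. 5–42, 1988.

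[12] E. L. Lima, "The Jordan–Brouwer Separation Theorem for Smooth Hypersurfaces," American Mathematical Monthly, Vol. 95, pp. 39–42, 1988.

[13] A. T. Kalai, A. Moitra and G. Valiant, "Efficiently Learning Mixtures of Two Gaussians," Proc. 42nd ACM Symposium on Theory of Computing, pp. 553–562, 2010.

[14] A. J. Wilkie, "Model Completeness Results for Expansions of the Ordered Field of Real Numbers by Restricted Pfaffian Functions and the Exponential Function," J. American Mathematical Society, Vol. 9, pp. 1051–1094, 1996.

[15] A. Carbery and J. Wright, "Distributional and $L^q$ Norm Inequalities for Polynomials over Convex Bodies in $\mathbb R^n$," Mathematical Research Letters, Vol. 8, pp. 233–248, 2001.

[16] L. Lovász and M. Simonovits, "Random Walks in a Convex Body and an Improved Volume Algorithm," Random Structures and Algorithms, Vol. 4, pp. 359–412, 1993.

[17] R. Kannan, L. Lovász and M. Simonovits, "Isoperimetric Problems for Convex Bodies and a Localization Lemma," Discrete and Computational Geometry, Vol. 13, pp. 541–559, 1995.

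[18] F. Nazarov, M. Sodin and A. Volberg, "The Geometric Kannan–Lovász–Simonovits Lemma, Dimension-Free Estimates for the Distribution of the Values of Polynomials, and the Distribution of the Zeros of Random Analytic Functions," St. Petersburg Mathematical J., Vol. 14, pp. 351–366, 2003.

[19] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer-Verlag, 1995.

[20] L. Gross, "Logarithmic Sobolev Inequalities," American J. Mathematics, Vol. 97, pp. 1061–1083, 1975.
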